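\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\ox}{\otimes}
\newcommand{\dg}{\dagger}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{The multiple quantum Chernoff distance:\\ a proof by completing the square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose we receive $n$ copies of one of the finite-dimensional quantum states
$\rho_1,\ldots,\rho_r$, each of which has a fixed positive prior probability. Li proved that
the least probability of naming the wrong state decays with exponent
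$\min_{i\neq j}C(\rho_i,\rho_j)$, where $C$ is the quantum Chernoff distance.

We give a short, self-contained proof of this theorem. The measurement comes from completing
the square in an $r\times r$ block matrix, and its error is bounded by one use of the triangle
inequality. The proof needs neither a quantum union bound nor an inequality for matrix square
roots.

The same argument gives, in finite dimension, the bounds of Cheng and Liu and of Lee and Lami
on the optimal one-shot error, both with the constant $4$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

In quantum state discrimination, a system is prepared in one of $r$ known states, and a
measurement has to reveal which one. If the states commute, the problem reduces to pairs. The
maximum likelihood rule fails only when the true hypothesis loses a comparison with some other
hypothesis, so its error is at most the sum of the binary errors. For general states the binary
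tests are incompatible measurements, and this reasoning breaks down.

We are concerned with the hypotheses $\rho_1^{\ox n},\ldots,\rho_r^{\ox n}$ and the exponential
rate at which the optimal error vanishes. For $r=2$ the rate is the quantum Chernoff distance
\[
  C(\rho_1,\rho_2):=\max_{0\leq s\leq 1}\{-\log\tr\rho_1^s\rho_2^{1-s}\}.
\]
Its achievability is due to Audenaert et al.~\cite{ACMMABV} and its optimality to Nussbaum and
Szko{\l}a~\cite{NS09}. The classical case goes back to Chernoff~\cite{Chernoff52}.

For general $r$, Nussbaum and Szko{\l}a conjectured that the rate is the smallest pairwise
Chernoff distance. They showed that this value cannot be exceeded and that a third of it can be
attained~\cite{NS11a,NS11}. Audenaert and Mosonyi raised the fraction to a half~\cite{AM14}.
Li~\cite{Li16} then proved the conjecture for finite-dimensional states. He sorts the eigenspaces
of all the hypotheses, trims them until they are nearly orthogonal, and applies the Gram--Schmidt
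process.

We know of two later proofs. Both are simpler than Li's, and both extend to infinite dimension.
Cheng and Liu~\cite{CL26} split the hypotheses into rank-one pieces, sort the pieces by weight,
test them one after another, and control the accumulated disturbance by Gao's quantum union
bound~\cite{Gao15,OV22}. Lee and Lami~\cite{LL26} express the error of the pretty good
measurement through the square root of a block Gram matrix. They estimate this square root by
an inequality between the quantum Hellinger distance and the Bures $\chi^2$-divergence, which
they prove using two integral representations. In each case the main estimate is a separate
noncommutative inequality with a proof of its own.

This paper proves Li's finite-dimensional theorem without such an input. We write the pairwise
tests as the off-diagonal blocks of a matrix $T$. Since the two outcomes of a test add up to the
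identity, every block of $\1+T+T^\dg$ is the identity. Adding $T^\dg T$ completes a square, and
the resulting equality of norms defines a unitary. This unitary is the measurement, and the
triangle inequality bounds its error. The whole passage from pairs to $r$ hypotheses is
Lemma~\ref{lem:measurement}, in which the states do not appear.

Several ideas in the proof have earlier sources. Reading a unitary off an equality of norms is
known in operator theory as the lurking isometry argument~\cite{AglerMcCarthy02}. Appending
auxiliary vectors so that two Gram matrices agree is familiar from the adversary method for
state conversion~\cite{LMRSS11}, especially in the catalytic form of Belovs and
Yolcu~\cite{BY23}. The expansion of a binary error in two eigenbases is from~\cite{NS09}, and
eigenvectors cut off by a spectral projector of the other state are used in~\cite{Li14}. The
closest work is~\cite{LL26}. It also uses an $r\times r$ block matrix, and its Proposition~3
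splits the overlap of two states along the two outcomes of a binary test. Our contribution is
the direct construction in Lemma~\ref{lem:measurement}. The error bounds we derive from it are
known.

Section~\ref{sec:notation} fixes notation and Section~\ref{sec:results} states the results.
The proofs are in Section~\ref{sec:proofs}. Section~\ref{sec:discussion} gives a formula for
the measurement and relates it to the earlier proofs. The Appendix reproves the known binary
lower bound, so that no step of the proof depends on a citation.

\section{Notation and preliminaries}
\label{sec:notation}

All Hilbert spaces are complex and finite-dimensional, and $r\geq2$. We write $\cH^r$ for the
orthogonal direct sum of $r$ copies of $\cH$, $\1$ for the identity, and
$\|Y\|_2:=(\tr Y^\dg Y)^{1/2}$ for the Hilbert--Schmidt norm. A state is an operator
$\rho\geq0$ of trace one. Logarithms are natural, and $-\log0=+\infty$. For $A\geq0$, the power
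$A^0$ is the projector onto the support of $A$, so that $\tr A^sB^{1-s}$ is continuous in
$s\in[0,1]$.

A measurement, or POVM, is a finite family of operators $M_j\geq0$ with sum $\1$. For
$A_1,\ldots,A_r\geq0$, which we think of as states multiplied by their priors, the optimal
error is
\[
  P_e^*(A_1,\ldots,A_r):=\min_{\text{POVM }\{M_1,\ldots,M_r\}}\ \sum_{j=1}^r\tr A_j(\1-M_j).
\]

In a spectral decomposition $A=\sum_ka_kP_k$, the $P_k$ are mutually orthogonal projectors with
sum $\1$. The eigenvalues $a_k$ may vanish or repeat. Given spectral decompositions
$A=\sum_ka_kP_k\geq0$ and $B=\sum_\ell b_\ell Q_\ell\geq0$, we put
\[
  N(A,B):=\sum_{k,\ell}\min\{a_k,b_\ell\}\tr P_kQ_\ell .
\]
This quantity, which comes from~\cite{NS09}, does not depend on the decompositions chosen.
Since $\tr P_kQ_\ell=\|P_kQ_\ell\|_2^2\geq0$ and $\min\{a,b\}\leq a^sb^{1-s}$, we have
\begin{equation}
  \label{eq:N-Chernoff}
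  N(A,B)\leq\tr A^sB^{1-s},\qquad 0\leq s\leq1 .
\end{equation}

\section{Results}
\label{sec:results}

Our aim is to prove the following theorem.

\begin{theorem}[Li~\cite{Li16}]
\label{thm:main}
For any states $\rho_1,\ldots,\rho_r$ on a finite-dimensional Hilbert space and any prior
probabilities $p_1,\ldots,p_r>0$,
\begin{equation}
  \label{eq:main}
  \lim_{n\to\infty}-\frac1n\log P_e^*(p_1\rho_1^{\ox n},\ldots,p_r\rho_r^{\ox n})
  =\min_{i\neq j}C(\rho_i,\rho_j).
\end{equation}
\end{theorem}

Nothing is assumed about ranks or supports, and the value $+\infty$ is allowed. Positivity of the
priors is implicit in~\cite{Li16}, since a hypothesis of prior zero has to be left out of the
minimum.

That the exponent is no larger than the right-hand side follows at once from the case $r=2$.
The difficulty is to attain it. As in the earlier proofs, we do so through a one-shot bound.

\begin{theorem}[Cheng and Liu~\cite{CL26}; Lee and Lami~\cite{LL26}]
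\label{thm:one-shot}
For any operators $A_1,\ldots,A_r\geq0$ on a finite-dimensional Hilbert space,
\begin{align}
  P_e^*(A_1,\ldots,A_r)&\leq4\sum_{i<j}N(A_i,A_j),      \label{eq:one-shot-N}\\
  P_e^*(A_1,\ldots,A_r)&\leq4\sum_{i<j}P_e^*(A_i,A_j).  \label{eq:one-shot-pair}
\end{align}
\end{theorem}

Inequality~\eqref{eq:one-shot-N} is from~\cite{CL26}. It is Theorem~2 of~\cite{Li16}, with $4$
in place of a factor that grows with $r$ and with the number of distinct eigenvalues.
Inequality~\eqref{eq:one-shot-pair} is from~\cite{LL26}, where it is also shown that no smaller
constant works for all $r$. We need only~\eqref{eq:one-shot-N} for Theorem~\ref{thm:main}, and
include~\eqref{eq:one-shot-pair} because it costs one more line.

Both inequalities come from one construction. Its input is an operator for each pair of
hypotheses. The optimal binary tests give~\eqref{eq:one-shot-pair}. However, the operators need
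not be positive or even Hermitian. We may therefore also use a formal likelihood ratio test,
which compares the eigenvalues of two states as though the states commuted. This
gives~\eqref{eq:one-shot-N} without using the binary achievability theorem of~\cite{ACMMABV}.

\section{Proofs}
\label{sec:proofs}

Section~\ref{sec:technical} contains a computation for a single pair of hypotheses, and
Section~\ref{sec:construction} builds the measurement. The two theorems follow in
Sections~\ref{sec:proof-one-shot} and~\ref{sec:proof-main}.

\subsection{Technical preliminaries}
\label{sec:technical}

\begin{definition}[Quadratic error]
For $A,B\geq0$ and an arbitrary operator $X$ on $\cH$, let
\[
  E_{A,B}(X):=\tr A(\1-X)(\1-X)^\dg+\tr BX^\dg X .
\]
\end{definition}

\begin{lemma}
\label{lem:pair}
Let $A=\sum_ka_kP_k\geq0$ and $B=\sum_\ell b_\ell Q_\ell\geq0$ be spectral decompositions.
\begin{enumerate}
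  \item If $X=\sum_{(k,\ell):\,a_k\geq b_\ell}P_kQ_\ell$, then $E_{A,B}(X)=N(A,B)$.
  \item If $0\leq X\leq\1$, then $E_{A,B}(X)\leq\tr A(\1-X)+\tr BX$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Insert the spectral decompositions and use $\sum_kP_k=\sum_\ell Q_\ell=\1$. For every
operator $X$ this gives
\begin{equation}
  \label{eq:expansion}
  E_{A,B}(X)=\sum_{k,\ell}\Big(a_k\|P_k(\1-X)Q_\ell\|_2^2+b_\ell\|P_kXQ_\ell\|_2^2\Big).
\end{equation}
For the stated $X$, the block $P_kXQ_\ell$ is $P_kQ_\ell$ when $a_k\geq b_\ell$ and is $0$
otherwise. The $(k,\ell)$ term is therefore $\min\{a_k,b_\ell\}\|P_kQ_\ell\|_2^2$.

2. Here $X^2\leq X$ and $(\1-X)^2\leq\1-X$.
\end{proof}

\subsection{Construction of the measurement}
\label{sec:construction}

In the next lemma, think of $T_{ij}$ as the event that hypothesis $i$ beats hypothesis $j$.

\begin{lemma}
\label{lem:measurement}
Let $T_{ij}$, $1\leq i\neq j\leq r$, be operators on $\cH$ such that $T_{ij}+T_{ji}^\dg=\1$.
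Then there is a POVM $\{M_0,M_1,\ldots,M_r\}$ on $\cH$ with
\begin{equation}
  \label{eq:operator-bound}
  \1-M_j\leq4\sum_{i:\,i\neq j}T_{ij}^\dg T_{ij},\qquad 1\leq j\leq r .
\end{equation}
\end{lemma}

\begin{proof}
Let $T$ be the operator on $\cH^r$ with off-diagonal blocks $T_{ij}$ and zero diagonal blocks.
Let $S:\cH^r\to\cH$ be the sum map, $Sx=x_1+\cdots+x_r$. Then $S^\dg S=\1+T+T^\dg$, because
every block on either side is $\1$. Adding $T^\dg T$ completes the square:
\begin{equation}
  \label{eq:square}
  \|Sx\|^2+\|Tx\|^2=\|x+Tx\|^2,\qquad x\in\cH^r .
\end{equation}
Thus $(Sx,Tx)\mapsto(0,x+Tx)$ is a well-defined linear isometry between two subspaces of the
finite-dimensional space $\cH\oplus\cH^r$. Extend it to a unitary $U$ of that space, so that
\begin{equation}
  \label{eq:unitary}
  U(Sx,Tx)=(0,x+Tx),\qquad x\in\cH^r .
\end{equation}
Let $\Pi_0,\Pi_1,\ldots,\Pi_r$ be the projectors onto the $r+1$ copies of $\cH$ in
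$\cH\oplus\cH^r$. The map $Vv:=U(v,0)$, $v\in\cH$, is an isometry, so the operators
$M_j:=V^\dg\Pi_jV$ form a POVM.

Fix $j\geq1$ and $v\in\cH$. Let $x\in\cH^r$ have $v$ in position $j$ and zeros elsewhere. Then
$Sx=v$, and~\eqref{eq:unitary} can be rearranged as
\[
  Vv=(0,x)+(\1-U)(0,Tx).
\]
The first term is annihilated by $\1-\Pi_j$. The second has norm at most $2\|Tx\|$, by the
triangle inequality. Hence
\[
  \langle v,(\1-M_j)v\rangle=\|(\1-\Pi_j)Vv\|^2\leq4\|Tx\|^2
  =4\sum_{i:\,i\neq j}\|T_{ij}v\|^2. \qedhere
\]
\end{proof}

\subsection{Proof of the one-shot bounds: Theorem~\ref{thm:one-shot}}
\label{sec:proof-one-shot}

\begin{proof}[Proof of Theorem~\ref{thm:one-shot}]
Choose any operators $T_{ij}$ for $i<j$, and put $T_{ji}:=\1-T_{ij}^\dg$. Take the POVM of
Lemma~\ref{lem:measurement} and merge the outcome $0$ with the outcome $1$, which cannot
increase the error. By~\eqref{eq:operator-bound},
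\begin{equation}
  \label{eq:master}
  P_e^*(A_1,\ldots,A_r)\leq4\sum_{j}\sum_{i:\,i\neq j}\tr A_jT_{ij}^\dg T_{ij}
  =4\sum_{i<j}E_{A_i,A_j}(T_{ij}).
\end{equation}
Choosing each $T_{ij}$ as in part~1 of Lemma~\ref{lem:pair} gives~\eqref{eq:one-shot-N}.
Choosing $\{T_{ij},\1-T_{ij}\}$ to be an optimal measurement for $(A_i,A_j)$ and using part~2
gives~\eqref{eq:one-shot-pair}.
\end{proof}

\subsection{Proof of the error exponent}
\label{sec:proof-main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $A_i:=p_i\rho_i^{\ox n}$ and $C:=\min_{i\neq j}C(\rho_i,\rho_j)$. For a pair $i<j$,
apply~\eqref{eq:N-Chernoff} with an $s$ that attains $C(\rho_i,\rho_j)$:
\[
  N(A_i,A_j)\leq p_i^sp_j^{1-s}\big(\tr\rho_i^s\rho_j^{1-s}\big)^n\leq(p_i+p_j)e^{-nC}.
\]
Summing over the pairs in~\eqref{eq:one-shot-N}, we obtain
\begin{equation}
  \label{eq:achievability}
  P_e^*(A_1,\ldots,A_r)\leq4(r-1)e^{-nC}.
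\end{equation}
So the lower limit of the sequence in~\eqref{eq:main} is at least $C$.

For the upper limit we use the standard argument of~\cite{NS11a}. Fix $i\neq j$. Every POVM
$\{M_1,\ldots,M_r\}$ satisfies $M_i\leq\1-M_j$, so its error is at least that of the binary
measurement $\{M_i,\1-M_i\}$ on the pair $(A_i,A_j)$. Therefore
$P_e^*(A_1,\ldots,A_r)\geq P_e^*(A_i,A_j)$. The binary lower bound of~\cite{NS09}, reproved in
the Appendix, states that for all states $\rho,\sigma$ on $\cH$ and all $p,q>0$,
\begin{equation}
  \label{eq:binary-converse}
  \limsup_{n\to\infty}-\frac1n\log P_e^*(p\rho^{\ox n},q\sigma^{\ox n})\leq C(\rho,\sigma).
\end{equation}
Applied to a pair that attains $C$, it shows that the upper limit is at most $C$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The proof above never computes the measurement. It does have a simple formula, which shows in
particular that the choice of the extension $U$ is immaterial.

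\begin{proposition}
\label{prop:explicit}
Under the assumption of Lemma~\ref{lem:measurement}, the linear system
\begin{equation}
  \label{eq:system}
  K_j+\sum_{i:\,i\neq j}T_{ij}^\dg K_i=\1,\qquad1\leq j\leq r,
\end{equation}
has a unique solution in operators $K_1,\ldots,K_r$ on $\cH$. The POVM constructed in the proof
of that lemma satisfies $M_j=K_j^\dg K_j$ for $1\leq j\leq r$.
\end{proposition}

\begin{proof}
If $x+Tx=0$, then $Tx=0$ by~\eqref{eq:square}, and so $x=0$. Hence $\1+T$ is invertible, and so
is $\1+T^\dg$, the coefficient matrix of~\eqref{eq:system}. Write $Vv=(y_0,y)$ with
$y\in\cH^r$. Since $U$ preserves inner products, \eqref{eq:unitary} gives
$\langle x+Tx,y\rangle=\langle Sx,v\rangle$ for all $x$. Thus $(\1+T^\dg)y=(v,\ldots,v)$, which
means that $y_j=K_jv$. It follows that $\langle v,M_jv\rangle=\|K_jv\|^2$.
\end{proof}

Equation~\eqref{eq:system} is the operator form of a classical statement: either $j$ is the
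winner, or the winner is some other $i$ who beats $j$. For commuting states and the tests in
part~1 of Lemma~\ref{lem:pair}, its solution is the maximum likelihood rule, with ties going to
the smaller index.

The union bound on which~\cite{CL26} relies is a special case of the construction. Let
$P_1,\ldots,P_{r-1}$ be arbitrary projectors, and put $P_r:=\1$ and $\bar P_i:=\1-P_i$. For
$i<j$ take $T_{ij}=P_i$ and $T_{ji}=\bar P_i$. The operators
$K_j=P_j\bar P_{j-1}\cdots\bar P_1$ solve~\eqref{eq:system}, because $P_iK_i=K_i$,
$\sum_{i>j}K_i=\bar P_j\cdots\bar P_1$ and $\sum_iK_i=\1$. For $j=r$,
inequality~\eqref{eq:operator-bound} then reads
\[
  \1-(\bar P_{r-1}\cdots\bar P_1)^\dg(\bar P_{r-1}\cdots\bar P_1)\leq4\sum_{i<r}P_i ,
\]
which is Gao's bound~\cite{Gao15}. So Lemma~\ref{lem:measurement} replaces both the union bound
and the refinement, sorting and sequential testing that are needed to apply it.

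The relation to~\cite{LL26} is one of duality. Minimizing~\eqref{eq:expansion} block by block
gives
\[
  \min_XE_{A,B}(X)=\sum_{(k,\ell):\,a_k+b_\ell>0}\frac{a_kb_\ell}{a_k+b_\ell}\tr P_kQ_\ell .
\]
This is the harmonic quantity studied in~\cite{CL26,LL26}, and the best choice of operators
in~\eqref{eq:master} recovers the harmonic bound of~\cite{LL26} on $P_e^*$. Conversely, the
existence of a POVM satisfying~\eqref{eq:operator-bound} can be deduced from that bound by the
minimax theorem. The simplification comes from proving the state-free form directly. Lee and
Lami obtain their bound for the pretty good measurement itself, and we do not recover that
part of their result.

Their examples also show that the constant in~\eqref{eq:operator-bound} cannot be lowered
uniformly in $r$. They ask for the best constant in~\eqref{eq:one-shot-pair} when $r$ is fixed.
Our argument does not answer this question. It discards the outcome $M_0$, and it would be
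interesting to know how much can be gained by using that outcome.

\appendix
\section{Proof of the binary lower bound}

We prove~\eqref{eq:binary-converse}. The argument is not new: it is the reduction of Nussbaum
and Szko{\l}a~\cite{NS09}, followed by the classical change of measure.

\begin{proof}
The two blocks in each term of~\eqref{eq:expansion} add up to $P_kQ_\ell$. Since
$\|Y\|_2^2+\|Z\|_2^2\geq\frac12\|Y+Z\|_2^2$, we get $E_{A,B}(X)\geq\frac12N(A,B)$ for every
$X$. By part~2 of Lemma~\ref{lem:pair},
\begin{equation}
  \label{eq:NS}
  P_e^*(A,B)\geq\tfrac12N(A,B).
\end{equation}

Now take spectral decompositions $\rho=\sum_ka_kP_k$ and $\sigma=\sum_\ell b_\ell Q_\ell$. Put
$\mu(k,\ell):=a_k\tr P_kQ_\ell$ and $\nu(k,\ell):=b_\ell\tr P_kQ_\ell$, and let $\cZ$ be the
set of pairs $(k,\ell)$ at which both are positive. Then
\[
  \phi(s):=\tr\rho^s\sigma^{1-s}=\sum_{z\in\cZ}\mu(z)^s\nu(z)^{1-s},\qquad0\leq s\leq1 .
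\]
If $\cZ$ is empty, then $C(\rho,\sigma)=+\infty$ and there is nothing to prove. Otherwise fix a
minimizer $s\in[0,1]$ of $\phi$, so that $\phi(s)=e^{-C(\rho,\sigma)}$. On $\cZ$ define the
probability distribution $\pi:=\mu^s\nu^{1-s}/\phi(s)$ and the function $L:=\log(\mu/\nu)$.
Then $\mu=\phi(s)\pi e^{(1-s)L}$ and $\nu=\phi(s)\pi e^{-sL}$.

Let $L_n$ be the sum of $n$ independent copies of $L$ under $\pi$, and let
$g(t):=\max\{st,(s-1)t\}$. The tensor powers of the two spectral decompositions and Jensen's
inequality give
\begin{align*}
  N(\rho^{\ox n},\sigma^{\ox n})
  &=\sum_{z\in\cZ^n}\min\{\mu^{\ox n}(z),\nu^{\ox n}(z)\}\\
  &=\phi(s)^n\,\EE\,e^{-g(L_n)}\geq\phi(s)^n\,e^{-\EE g(L_n)} .
\end{align*}
The mean of $L$ is $m=\phi'(s)/\phi(s)$. As $s$ is a minimizer, we have $m=0$ if $0<s<1$,
$m\geq0$ if $s=0$, and $m\leq0$ if $s=1$. In all three cases $g(nm)=0$. Since $g$ is
$1$-Lipschitz,
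\[
  \EE g(L_n)\leq\EE|L_n-nm|\leq\sqrt{n\var L}.
\]
Combining these estimates with~\eqref{eq:NS} and $N(pA,qB)\geq\min\{p,q\}N(A,B)$, we find
\[
  P_e^*(p\rho^{\ox n},q\sigma^{\ox n})
  \geq\tfrac12\min\{p,q\}\exp\!\big(-nC(\rho,\sigma)-\sqrt{n\var L}\,\big),
\]
which implies~\eqref{eq:binary-converse}.
\end{proof}

\end{document}
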